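# The optimal rate in the semicircle law for the normalized Laplacian of sparse Chung–Lu graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close the rescaled normalized Laplacian spectrum of a sparse Chung–Lu graph can be to the semicircle law. The average weight $d$ is assumed to satisfy $d\to\infty$ and $d\le n^\gamma$, where $\gamma>0$ is a small absolute constant. For every admissible choice of weights, the bounded Lipschitz distance is almost surely at least $c_0d^{-2}$ for large $n$. If the minimum weight is much larger than $\sqrt d$, as in the semicircle law of Chen, Chen and Zhu, then changing the variance of the semicircle does not help. The bound is attained. When all weights are at least a constant multiple of $d$, the bounded Lipschitz and Kolmogorov distances both have exact order $|a-2|d^{-1}+d^{-2}$, where $a$ is the ratio of the arithmetic and harmonic means of the weights. Thus Erdős–Rényi graphs converge at rate $d^{-1}$, while truncated power-law weights with exponent $1+\sqrt2$ achieve the optimal rate $d^{-2}$.

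## 1 Introduction

The simple random walk on a graph with adjacency matrix $\mathbf A$ and degree matrix $\mathbf D$ is governed by the normalized Laplacian
$$\mathcal L=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},$$
where the inverse is taken to be zero at isolated vertices. For random graphs of large degree, the normalization hides the degree distribution: very different distributions produce the same semicircular limit. This paper studies how the degree distribution reappears in the rate of convergence, and how far that rate can be improved by choosing it well.

### The normalized Laplacian

For $G(n,p)$, Jiang [10] proved the semicircle law when $np\gg\log n$, and Chi [5] described the limit at bounded degree. For graphs with prescribed expected degrees, Chung, Lu and Vu [6] treated a proxy in which $\mathbf D$ is replaced by the matrix of expected degrees. Chen, Chen and Zhu [4] proved the law for $\mathcal L$ itself. Their result covers $G(n,p)$ with $np\to\infty$ and $p$ bounded away from $1$, and Chung–Lu graphs with average weight $d=o(n)$ and minimum weight $w_{\min}\gg\sqrt d$. Their comparison with the proxy has error $O(w_{\min}^{-1/2})$ in the bounded Lipschitz metric.

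### Finite-degree corrections

The closest rigorous work is that of Enriquez and Ménard [8] on adjacency matrices. They expand each limiting moment at large $d$, to second order for Erdős–Rényi graphs and to first order for degree laws concentrated around their mean. Their formula shows that degree variance can offset the first correction.

For $\mathcal L$, Akara-pipattana and Evnin [1] predicted corrections in the Erdős–Rényi case by supersymmetric methods. The cavity equation used below appears in the physics literature; see Kühn [11] and the earlier work [7]. Bordenave and Lelarge [3] justified equations of this kind at bounded degree.

We prove a lower bound of order $d^{-2}$ that is uniform over all Chung–Lu weights, and we find the exact rate when $w_{\min}$ is comparable to $d$. Both results assume $d\to\infty$ and $d\le n^\gamma$. We know of no earlier lower bound that is uniform in the weights, and no earlier exact rate for heterogeneous weights. Moment expansions give neither result: general weights can produce very large moments, and finitely many moments do not bound the Kolmogorov distance sharply.

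### Notation

We write $X\lesssim Y$ or $X=O(Y)$ for bounds up to a constant, and $X\asymp Y$ for two-sided bounds. Constants are absolute unless stated otherwise. The centered semicircle law of variance $\sigma^2$ is $\mu_{\rm sc}^\sigma$, and $\mu_{\rm sc}=\mu^1_{\rm sc}$. The Kolmogorov and Wasserstein-1 distances are $d_{\rm K}$ and $d_{\rm W}$, and
$$d_{\rm BL}(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ \|f\|_\infty+\|f\|_{\rm Lip}\le1\Big\}.$$
Since $\mu_{\rm sc}$ has compact support, $d_{\rm BL}(\mu,\mu_{\rm sc})\lesssim d_{\rm K}(\mu,\mu_{\rm sc})$. Throughout, $\varepsilon=1/d$.

### Organization of the paper

Section 2 contains the statements. Section 3 reduces the finite graph to a distributional equation. The lower bound is proved in Section 4 and the exact rate in Section 5.

## 2 Main Results

Let $w_1,\dots,w_n>0$ be weights, depending on $n$, with mean $d$. In the Chung–Lu graph, distinct vertices $j,k$ are joined independently with probability $p_{jk}=w_jw_k/(nd)$. Let $\mu_n$ be the empirical spectral distribution of $\mathbf H=\sqrt d\,(\mathbf I-\mathcal L)$. We assume
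$$\max_j w_j^2\le nd,\qquad d\to\infty,\qquad d\le n^\gamma. \tag{1}$$
The first condition is the usual admissibility condition of the model. The absolute constant $\gamma>0$ is fixed in Section 3 and is not optimized.

### 2.1 A lower bound for all weights

**Theorem 1 (Universal lower bound).** *There is an absolute constant $c_0>0$ such that, under (1), the following hold almost surely for all large $n$.*

(i) $d_{\rm BL}(\mu_n,\mu_{\rm sc})\ge c_0d^{-2}$.

(ii) *If also $w_{\min}/\sqrt d\to\infty$, then* $\inf_{\sigma>0}d_{\rm BL}(\mu_n,\mu_{\rm sc}^\sigma)\ge c_0d^{-2}$.

Part (i) allows hubs, isolated vertices, and weights on arbitrarily many scales.

### 2.2 The exact rate

Set
$$a=\frac dn\sum_{j=1}^n\frac1{w_j},\qquad \Delta=\frac{|a-2|}{d}+\frac1{d^2}.$$

**Theorem 2 (Exact rate).** *Assume (1) and $w_{\min}\ge\delta d$ for a fixed $\delta\in(0,1]$. Almost surely, for all large $n$,*
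$$d_{\rm BL}(\mu_n,\mu_{\rm sc})\asymp d_{\rm K}(\mu_n,\mu_{\rm sc})\asymp\Delta,$$
*with constants depending only on $\delta$.*

**Corollary 1.** *Let $d\to\infty$ with $d\le n^\gamma$. Almost surely, both distances have the following exact orders.*

(a) *For $G(n,d/n)$, the order is $d^{-1}$.*

(b) *If half of the weights equal $(1-2^{-1/2})d$ and half equal $(1+2^{-1/2})d$, the order is $d^{-2}$.*

(c) *Fix $\beta>2$ and take $w_j\propto\min(n/j,n^{1/3})^{1/(\beta-1)}$, a truncated power law with exponent $\beta$. The order is $d^{-2}$ if $\beta=1+\sqrt2$, and $d^{-1}$ otherwise.*

**Remark 1 (Comparison with [4]).** These examples satisfy the hypotheses of [4, Theorem 3]. In the range (1), the best rate that any weights can achieve in that theorem is therefore exactly $d^{-2}$, even if the variance is adjusted. Homogeneous weights miss this rate by a factor of $d$.

## 3 Preliminaries

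For $\operatorname{Re}t>0$ we use the rotated Stieltjes transform $g_\mu(t)=\int(t-\mathrm ix)^{-1}\mu(dx)$, which has positive real part. For real $t\ge1$,
$$|g_\mu(t)-g_\nu(t)|\lesssim\min\{d_{\rm BL}(\mu,\nu),d_{\rm K}(\mu,\nu)\}. \tag{2}$$
The transform $m$ of $\mu_{\rm sc}$ satisfies $1-tm-m^2=0$ and $|m|\le1$. Put $\bar\mu_n=\mathbb E\mu_n$ and $g_n=g_{\bar\mu_n}$.

**Lemma 1 (Concentration).** *If $1\le d\le n^{1/4}$, then almost surely $d_{\rm K}(\mu_n,\bar\mu_n)\le n^{-1/4}$ for all large $n$.*

*Proof.* Let $\widehat{\mathbf D}$ be $\mathbf D$ with its zero diagonal entries replaced by $1$. The matrix $x-\mathbf H$ is congruent to $x\widehat{\mathbf D}-\sqrt d\mathbf A$. Changing one edge alters the latter by rank at most two. Hence it changes the number $f$ of eigenvalues in $(-\infty,x]$, or in $(-\infty,x)$, by at most two.

The Bernstein form of the bounded differences inequality (see [13]) gives
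$$\mathbb P(|f-\mathbb Ef|\ge y)\le2\exp\Big(-\frac{y^2}{8\sum_{j<k}p_{jk}+4y/3}\Big).$$
Here $\sum_{j<k}p_{jk}\le nd$. Apply this with $y=n^{3/4}/2$ at the $k/n$-quantiles of $\bar\mu_n$, and use Borel–Cantelli. ∎

Let $D$ be a nonnegative integer random variable with mean $d$. Let $\mathbb E^*f=\mathbb E[Df/d]$ denote size-biased expectation. Given a law $\nu$ on $\{\operatorname{Re}\xi\ge0\}$, let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$, independent of $D$. Define
$$\mathcal T\nu=\text{the law under $\mathbb P^*$ of }\ \frac d{tD+\sum_{j<D}\xi_j},\qquad \mathcal G\nu=\mathbb E\frac D{tD+\sum_{j\le D}\xi_j}.$$
The last fraction is read as $1/t$ when $D=0$.

**Lemma 2 (Approximate cavity equation).** *Suppose $d\ge1$ and $\max w_j^2\le nd$, and let $D$ have law $\frac1n\sum_j\mathrm{Poi}(w_j)$. Put $\eta=\operatorname{Re}t$ and $K=d(1+|t|)(1+1/\eta)$. There are laws $\nu_t$ on $\{\operatorname{Re}\xi\ge0,\ |\xi|\le d/\eta\}$, weakly continuous in $t$, such that*
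$$d_{\rm W}(\nu_t,\mathcal T\nu_t)+|g_n(t)-\mathcal G\nu_t|\le CK^Cn^{-1/40}.$$

*Proof.* Write $X\prec Y$ for $|X|\le CK^CY$. For a graph $\Gamma$ and a vertex set $S$, put
$$R^S=(t\mathbf D^S-\mathrm i\sqrt d\mathbf A)^{-1},\qquad \mathbf D^S_{jj}=\max(1,\deg j+\mathbf 1_{j\in S}).$$
This matrix is symmetric, its Hermitian part is nonnegative, and $\|(\mathbf D^S)^{1/2}R^S(\mathbf D^S)^{1/2}\|\le1/\eta$. In particular,
$$\|R^S\|\le\eta^{-1},\qquad \sum_k\mathbf D^S_{kk}|R^S_{jk}|^2\le\eta^{-2}. \tag{3}$$
Let $\pi_j=w_j/(nd)\le n^{-1/2}$, and define
$$\zeta_j=dR^{\{j\}}_{jj},\qquad \hat\nu(\Gamma)=\sum_j\pi_j\delta_{\zeta_j},\qquad \nu_t=\mathbb E\hat\nu(\Gamma).$$
The support and continuity properties are immediate.

*Step 1: concentration of $\hat\nu$.* Deleting an edge $kl$ changes the inverse of $R^{\{j\}}$ only in its $\{k,l\}$ block. By the second-order resolvent identity, $\zeta_j$ changes by $\prec|R^{\{j\}}_{jk}|^2+|R^{\{j\}}_{jl}|^2$. Moreover,
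$$R^{\{j\}}_{jk}=(1-t_jR^{\{j\}}_{jj})R^\emptyset_{jk},\qquad t_j=t\mathbf 1_{\deg j\ge1}.$$
So $\hat\nu$ moves by $\prec q_k+q_l$ in $d_{\rm W}$, where $q_k=\sum_j\pi_j|R^\emptyset_{jk}|^2$. By (3), $q_k\prec n^{-1/2}$ and $\sum_k\deg(k)q_k\prec1$. For every 1-Lipschitz $\varphi$, the Efron–Stein inequality gives
$$\operatorname{Var}\int\varphi\,d\hat\nu\prec\mathbb E\sum_{kl\in\Gamma}(q_k+q_l)^2\prec n^{-1/2}.$$
Approximate Lipschitz functions by combinations of the $\prec r^{-2}$ tent functions on a grid of mesh $r=n^{-1/16}$. This yields
$$\mathbb E\,d_{\rm W}(\hat\nu,\nu_t)\prec r+r^{-3}n^{-1/4}\prec n^{-1/16}. \tag{4}$$

*Step 2: removing a vertex.* Fix $o$ with $w_o\le n^{1/40}$. Let $S$ be its neighborhood, and let $\Gamma_o$ be the graph with the edges at $o$ deleted. These are independent. In this step $R$ and $\zeta_j$ refer to $\Gamma_o$. With $\Sigma=d\sum_{j,k\in S}R^S_{jk}$, Schur's formula gives
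$$\zeta_o(\Gamma)=\frac d{t(|S|+1)+\Sigma},\qquad (t-\mathrm i\mathbf H)^{-1}_{oo}=\frac{|S|}{t|S|+\Sigma}. \tag{5}$$
The second expression is read as $1/t$ if $S=\emptyset$. Both are bounded and Lipschitz on $\{\operatorname{Re}\Sigma\ge0\}$, with constants $\prec1$.

Let $B$ and $B^S$ be the $S\times S$ blocks of $R^\emptyset$ and $R^S$. Let $B_0$ be the diagonal part of $B$, and put $B_1=\operatorname{diag}(\zeta_j/d)$ and $\Theta=\operatorname{diag}(t_j)$. The resolvent identities $(1-B^S\Theta)B=B^S$ and $B_0(1-\Theta B_1)=B_1$ imply
$$B^S-B_1=(1-B^S\Theta)(B-B_0)(1-\Theta B_1).$$
Using (3) and $\sum\pi_k^2\le n^{-1/2}$, we obtain
$$\mathbb E\Big|\Sigma-\sum_{j\in S}\zeta_j\Big|\prec\mathbb E\Big[|S|\sum_{j\ne k\in S}|R^\emptyset_{jk}|\Big]\prec(w_o+2)w_o^2n^{-1/4}.$$

Except with probability $\sum_jp_{oj}^2+w_o\pi_o\le2n^{-9/20}$, the set $S$ can be coupled to coincide with an i.i.d. sample from $\pi$ of size $\mathrm{Poi}(w_o)$. Given $\Gamma_o$, the sampled values $\zeta_j$ are i.i.d. with law $\hat\nu(\Gamma_o)$. By Step 1, replacing this law by $\nu_t$ changes their sum in $L^1$ by
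$$\prec w_o(w_on^{-1/2}+n^{-1/16})\prec n^{-1/40}.$$

*Step 3: averaging.* Vertices with $w_o>n^{1/40}$ form a proportion at most $dn^{-1/40}$. For each of them, $\mathbb E|\zeta_o(\Gamma)|\prec\mathbb E(|S|+1)^{-1}\lesssim1/w_o$, and the same bound holds for the Poisson counterpart. Now average the two formulas in (5) with weights $\pi_o$ and $1/n$, respectively. Under $\mathbb P^*$, the law of $D-1$ is $\sum_o\pi_o\mathrm{Poi}(w_o)$, so the lemma follows. ∎

We fix $\gamma\le1/11$ so small that the error in Lemma 2 is $O(d^{-100})$ whenever $d\le n^\gamma$ and $K=O(d^5)$.

For real $t\ge2$ and any law of $D$, the map $\mathcal T$ contracts $d_{\rm W}$ by the factor $\mathbb E^*[d(D-1)/(tD)^2]\le1/4$, and $\mathcal G$ is $1/4$-Lipschitz. Thus $\mathcal T$ has a unique fixed point, which is supported on $(0,d/t]$. Let $g_D(t)$ be the value of $\mathcal G$ at this fixed point. For the mixed Poisson law, under (1), Lemma 2 gives
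$$g_n(t)=g_D(t)+o(\varepsilon^2)\quad\text{locally uniformly in }t\ge2. \tag{6}$$

## 4 Proof of Theorem 1

The theorem follows from a statement about arbitrary degree laws. In it, $p$ accounts for isolated vertices and $\alpha$ for a change of variance.

**Proposition 1.** *Consider a sequence of integer random variables $D\ge1$ with finite means $d\to\infty$, and write $g=g_D$. Let $\alpha\to0$ and $0\le p=o(\varepsilon)$. Assume that either*

(a) $\alpha=0$, *or*

(b) $p=0$ *and* $\mathbb P(D\le\sqrt d)=o(\varepsilon^2)$.

*Then it is impossible that, for every fixed $t\ge3$,*
$$1-tg-g^2=\alpha g^2+\frac{2pg^2}{1-g^2}+o(\varepsilon^2). \tag{7}$$

The proof has three parts. An exact identity expresses the left side of (7) through a nonnegative quantity $W$ and a smaller quantity $N$. We then expand $W/\lambda^2$ in a small variable $\lambda\approx m(t)^2$, and find a convex function whose curvature controls all the error terms. Finally, (7) forces this function to have size $\varepsilon$ and almost no curvature, and these requirements are incompatible.

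### 4.1 An exact identity

Fix $t\ge3$. Let the $\xi_j$ have the fixed-point law, and put
$$\xi=\frac d{tD+\sum_{j<D}\xi_j},\qquad \bar\xi=\mathbb E^*\xi,\qquad u=\frac dD,\qquad x=u-1.$$
Note that $\varepsilon u=1/D\le1$ and $\mathbb E^*[uf]=\mathbb Ef$. Primes denote independent copies, and under $\mathbb E^*$ both copies are size-biased.

By continuity we may choose $c>0$ so that
$$r=\frac{\xi-c}{1+\varepsilon c\xi}\quad\text{satisfies}\quad\mathbb E^*r=0.$$
Set $b=1+\varepsilon c^2$ and $P=1-tg$, and define
$$W=\varepsilon\,\mathbb E^*\frac{r^2r'^2}{1+\varepsilon rr'},\qquad N=\varepsilon^2\,\mathbb E^*\frac{r^3r'^2}{1+\varepsilon rr'}.$$

**Lemma 3.** *We have $W\ge0$ and*
$$P-g^2=\varepsilon P^2-W-\varepsilon W^2-N^2, \tag{8}$$
$$bg=c+2\varepsilon cW+(1-\varepsilon c^2)N. \tag{9}$$

*Proof.* We have $\xi/(1+\varepsilon\xi\xi')=d/(tD+\sum_{j<D}\xi_j+\xi')$. Regard $\xi'$ as $\xi_D$. Size-biasing and exchangeability give
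$$\mathbb E^*\frac{\xi}{1+\varepsilon\xi\xi'}=g,\qquad \mathbb E^*\frac{\xi\xi'}{1+\varepsilon\xi\xi'}=P,\qquad \mathbb E^*\frac1{1+\varepsilon\xi\xi'}=1-\varepsilon P.$$
Next, $1-\varepsilon cr=b/(1+\varepsilon c\xi)>0$, and
$$\xi=\frac{r+c}{1-\varepsilon cr},\qquad 1+\varepsilon\xi\xi'=\frac{b(1+\varepsilon rr')}{(1-\varepsilon cr)(1-\varepsilon cr')}.$$
In particular $1+\varepsilon rr'>0$, so $W\ge0$. Since $\mathbb E^*r=0$,
$$\mathbb E^*\frac1{1+\varepsilon rr'}=1+\varepsilon W,\qquad \mathbb E^*\frac r{1+\varepsilon rr'}=N,\qquad \mathbb E^*\frac{rr'}{1+\varepsilon rr'}=-W.$$
Therefore
$$b\begin{pmatrix}1-\varepsilon P&g\\g&P\end{pmatrix}=\begin{pmatrix}1&-\varepsilon c\\c&1\end{pmatrix}\begin{pmatrix}1+\varepsilon W&N\\N&-W\end{pmatrix}\begin{pmatrix}1&c\\-\varepsilon c&1\end{pmatrix}.$$
The determinant gives (8), and the off-diagonal entry gives (9). ∎

### 4.2 Light and heavy pairs

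Assume (7) for a contradiction. Fix a small $\kappa>0$, and put
$$\lambda_0=\kappa^5,\qquad L=\kappa^{-4}.$$
We use only the four values of $t$ for which $m(t)^2=i\lambda_0$, $i=1,2,3,4$. Implied constants do not depend on $\kappa$. Each estimate holds sufficiently far along the sequence, depending on $\kappa$.

By (7) and (8), $g\to m$ and $W,N\to0$. Then (9) gives $c\to m$. Write $\lambda=c^2$; its four values satisfy $\lambda_i\to i\lambda_0$. Define
$$\theta=\Big(t+c+\frac1D\sum_{j<D}(\xi_j-c)\Big)^{-1},\qquad Z=\frac\theta{\mathbb E\theta}-1,\qquad s=\frac1{t+\bar\xi}.$$
Direct substitution gives $r=bu\theta-c$. Hence $c=b\,\mathbb E\theta$, and
$$r=c\rho,\qquad \rho=x+uZ,\qquad \mathbb EZ=0.$$
Since $r$ is concave in $\xi$, we have $c\le\bar\xi$. A second use of Jensen's inequality gives
$$s\le\mathbb E\theta\le c\le\bar\xi\le1/t.$$
All these numbers are $c(1+O(\lambda))$. As $0<\theta\le1/t$, it follows that $-1\le\rho\le2u$. With
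$$F(y,z)=\frac{\varepsilon y^2z^2}{1+\varepsilon\lambda yz},$$
we have
$$W=\lambda^2\,\mathbb E^*F(\rho,\rho'),\qquad N=c\lambda^2\,\mathbb E^*[\varepsilon\rho F(\rho,\rho')]. \tag{10}$$
The denominator of $F$ is at least $1/2$ on $[-1,2u]\times[-1,2u']$.

We claim that $h:=\mathbb E[1/D]\to0$. Given $D$, Markov's inequality shows that $\theta\ge1/(2t)$, and hence $\rho\ge u/2-1$, with probability at least $1/2$. If this occurs for both copies and $D,D'\le k$ with $k$ fixed, then eventually $F(\rho,\rho')\gtrsim uu'/\lambda$. Thus $W\gtrsim\lambda\,\mathbb P(D\le k)^2$, which proves the claim. Writing $\|\cdot\|$ for the $L^2(\mathbb P)$ norm, we may now assume
$$\varepsilon\le h\le\|1/D\|\le\kappa.$$

Let $T=\varepsilon uu'=u'/D$. Call the pair $(D,D')$ *light* if $T\le L$, and *heavy* otherwise. In a heavy pair, $u,u'>L$. Define the following functions of $D$:
$$V=\varepsilon u\,\mathbb E^*[x'^2\mathbf 1_{T\le L}\mid D],\qquad \widetilde V=(1-1/D)V,\qquad J=\lambda_0^{-1}\mathbb P(T>L\mid D).$$
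Define also the numbers
$$v=\mathbb E^*x^2,\qquad \Omega=\varepsilon^3\,\mathbb E^*\frac{x^4x'^4}{(1+\lambda_0\varepsilon|xx'|)^3},\qquad \Lambda=\varepsilon^2+\|V\|^2+\Omega.$$
None of these depends on $t$. We record four bounds.

First, heavy pairs contribute $\gtrsim L^3\,\mathbb P(T>L)$ to $\Omega$. Since $\|J\|^2\le\lambda_0^{-2}\mathbb P(T>L)$,
$$\|J\|\lesssim\kappa\sqrt\Lambda. \tag{11}$$

Second, for $z\in\{x',\rho'\}$ we have $z^2\le4u'^2$ on heavy pairs, so
$$\varepsilon\,\mathbb E^*[z^2\mathbf 1_{T>L}\mid D]\le4\lambda_0J. \tag{12}$$

Third, (12) gives $\varepsilon v\le2V+4\lambda_0J$ on the event $\{u\ge1/2\}$. This event has probability at least $1/2$ by Markov's inequality. Since $\varepsilon v=h-\varepsilon$,
$$\varepsilon v\lesssim\|V\|+\kappa\sqrt\Lambda,\qquad h\lesssim\sqrt\Lambda. \tag{13}$$

Fourth, $V\le2\widetilde V$ when $D\ge2$. When $D=1$, we have $x=d-1$ and $V^2\le\mathbb E^*[x'^4\mathbf 1_{T\le L}\mid D]$. As $\mathbb P^*(D=1)=\varepsilon\mathbb P(D=1)$, this gives $\mathbb E[V^2\mathbf 1_{D=1}]\lesssim\Omega$. Hence
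$$\|V\|^2\lesssim\mathbb E[V\widetilde V]+\Omega. \tag{14}$$

### 4.3 Expansion of $W$

Let $\mathfrak e$ denote any function of $D$ with $\|\mathfrak e\|\lesssim\kappa\sqrt\Lambda$. Examples are $J$, $\kappa V$ and $h/D$. Put
$$V_\rho=\varepsilon u\,\mathbb E^*[\rho'^2\mathbf 1_{T\le L}\mid D].$$
Since $\rho'^2\le1+4u'^2$, we have $V_\rho\lesssim L$.

**Lemma 4.** *We have $V_\rho=V+\mathfrak e$, and*
$$\mathbb E[Z\mid D]=\lambda^2(\widetilde V-\mathbb E\widetilde V+\mathfrak e),\qquad \mathbb E[Z^2\mid D]=\lambda^2(\widetilde V+\mathfrak e).$$

*Proof.* From $|\rho^2-x^2|\le\kappa x^2+2\kappa^{-1}u^2Z^2$ we get
$$|V_\rho-V|\le\kappa V+2\kappa^{-1}L\,\mathbb EZ^2. \tag{15}$$
Write $\theta=s/(1+X)$, where
$$X=\sum_{j<D}X_j-\omega,\qquad X_j=\frac{s(\xi_j-c)}D,\qquad \omega=s(\bar\xi-c).$$
Since $\xi-c=r(1+\varepsilon c\xi)$, we have $0\le\omega=s\varepsilon c\,\mathbb E^*[r\xi]\lesssim\lambda^2h$. Thus $\mathbb E[X\mid D]=-\omega/D=\lambda^2\mathfrak e$.

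Realize each $\xi_j$ as a copy of $\xi$ under $\mathbb P^*$, with its own $D_j$ and $\rho_j$. Then
$$X_j=(1+O(\lambda))\lambda\rho_j/D.$$
Let $U$ be obtained from $X$ by dropping the terms for which $(D,D_j)$ is heavy. Both $X$ and $U$ are at least $-s\bar\xi\ge-1/2$, and
$$\mathbb E[|X-U|\mid D]\lesssim\lambda\,\mathbb P(T>L\mid D)\lesssim\lambda^2J.$$
Hence $\mathbb E[U\mid D]$ is of the form $\lambda^2\mathfrak e$, and it is also pointwise $O(\lambda)$.

Given $D$, the retained summands are independent and of size $O(\kappa)$. Their squared means add up to at most $(\mathbb E[U\mid D]+\omega)^2=\lambda^2\mathfrak e$. Therefore
$$\mathbb E[U^2\mid D]=\lambda^2\big((1+O(\lambda))(1-1/D)V_\rho+\mathfrak e\big).$$
Also $\operatorname{Var}(U\mid D)\lesssim\lambda^2L\lesssim\kappa^2$, so Rosenthal's inequality gives $\mathbb E[|U|^3\mid D]\lesssim\kappa\,\mathbb E[U^2\mid D]$.

Let $Z_0=\theta/s-1=-X/(1+X)$. On $[-1/2,\infty)$, the function $-y/(1+y)$ and its square are Lipschitz. They equal $-y+y^2+O(|y|^3)$ and $y^2+O(|y|^3)$, respectively. Replacing $X$ by $U$, we obtain
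$$\mathbb E[Z_0^k\mid D]=\lambda^2\big((1+O(\kappa))(1-1/D)V_\rho+\mathfrak e\big),\qquad k=1,2. \tag{16}$$

Finally, $Z=(Z_0-\mathbb EZ_0)/(1+\mathbb EZ_0)$ with $0\le\mathbb EZ_0\lesssim\lambda$. By (15) and (16),
$$\mathbb EZ^2\le\mathbb EZ_0^2\lesssim\lambda^2\sqrt\Lambda+\kappa^5\,\mathbb EZ^2.$$
So $\mathbb EZ^2\lesssim\lambda^2\sqrt\Lambda$, and (15) gives $V_\rho=V+\mathfrak e$. Substituting into (16) and centering proves the lemma. ∎

Put $\tau=\varepsilon xx'\ge-1$, and define
$$\Psi(\lambda)=\varepsilon\,\mathbb E^*\frac{x^2x'^2}{1+\lambda\tau},\qquad A_0=6\,\mathbb E[V\widetilde V]-4\,\mathbb EV\,\mathbb E\widetilde V.$$
We have $\mathbb EV\le\mathbb E\widetilde V+\kappa\|V\|$ and $(\mathbb E\widetilde V)^2\le\mathbb E[V\widetilde V]$. Hence
$$A_0\ge2\,\mathbb E[V\widetilde V]-4\kappa\Lambda. \tag{17}$$

**Lemma 5.** *We have*
$$W/\lambda^2=\Psi(\lambda)+A_0\lambda^2+O(\kappa\lambda^2\Lambda),\qquad W\lesssim\lambda^2\sqrt\Lambda,\qquad |N|\lesssim c\kappa\lambda^2\sqrt\Lambda.$$

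*Proof.* By (10) and the symmetry of $F$,
$$W/\lambda^2-\Psi(\lambda)=\sum_{z\in\{x',\rho'\}}\mathbb E^*[F(\rho,z)-F(x,z)].$$
For either choice of $z$, put $k=\varepsilon\lambda z$. Then
$$F(\rho,z)-F(x,z)=\varepsilon z^2\left[\frac{x(2+kx)}{(1+kx)^2}\,uZ+\frac{u^2Z^2}{(1+kx)^2(1+k\rho)}\right]. \tag{18}$$
We first average over $Z$, keeping $D$ and the primed variables fixed. Let $M=|\mathbb E[Z\mid D]|+\mathbb E[Z^2\mid D]$. By Lemma 4, $\|M\|\lesssim\lambda^2\sqrt\Lambda$.

On heavy pairs $x\ge u/2$, and the average of (18) has modulus
$$\lesssim\frac{\varepsilon z^2u^2M}{1+kx}\lesssim\frac{Muu'}\lambda.$$
These pairs therefore contribute $O(\mathbb E[MJ])=O(\kappa\lambda^2\Lambda)$.

On light pairs $|kx|+|k\rho|\lesssim\kappa$. With $\chi=\varepsilon\,\mathbb E^*[z^2\mathbf 1_{T\le L}\mid D]$, they contribute
$$\mathbb E\big[\chi(2xZ+uZ^2)\big]+O\big(\kappa\,\mathbb E[\chi(1+u)M]\big).$$
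Here $u\chi=V+\mathfrak e$ by Lemma 4, and $\chi\lesssim h\lesssim\sqrt\Lambda$. By (12), $\chi$ is a constant plus $\mathfrak e$, and the constant contributes nothing to $\mathbb E[\chi Z]$ because $\mathbb EZ=0$. Since $x\chi=u\chi-\chi$, the light contribution equals
$$2\,\mathbb E[VZ]+\mathbb E[VZ^2]+O(\kappa\lambda^2\Lambda)=\tfrac12A_0\lambda^2+O(\kappa\lambda^2\Lambda).$$
Adding the two choices of $z$ proves the expansion.

For the remaining bounds, take $z=\rho'$. On heavy pairs $F(\rho,\rho')\lesssim uu'/\lambda$, and on light pairs $F(\rho,\rho')\lesssim\varepsilon(1+u^2)\rho'^2$. Since $\varepsilon|\rho|\le2$,
$$\mathbb E^*F\lesssim\mathbb EJ+h+\mathbb EV_\rho\lesssim\sqrt\Lambda,$$
$$\mathbb E^*[\varepsilon|\rho|F]\lesssim\mathbb EJ+\varepsilon h+\mathbb E[V_\rho/D]\lesssim\kappa\sqrt\Lambda.$$
Now apply (10). ∎

### 4.4 Proof of Proposition 1

By (7), $P=(1+\alpha)g^2+o(\varepsilon)$. Combining (7) with (8) gives
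$$W+\varepsilon W^2+N^2+\alpha g^2+\frac{2pg^2}{1-g^2}=\varepsilon(1+\alpha)^2g^4+o(\varepsilon^2). \tag{19}$$
Since $W,N\to0$, Lemma 5 and (19) imply $|\alpha|\lesssim\lambda\sqrt\Lambda$. Lemma 5 and (9) imply
$$(g/c)^k=1-k\varepsilon\lambda+O(\kappa\lambda^2\sqrt\Lambda),\qquad k=2,4.$$
Divide (19) by $\lambda^2$ and insert these estimates. At each of $\lambda_1,\dots,\lambda_4$ we obtain
$$\Psi(\lambda)+A_0\lambda^2+\frac\alpha\lambda+\frac{2p}{\lambda(1-\lambda)}=\ell(\lambda)+O(\kappa\lambda_0^2\Lambda), \tag{20}$$
where
$$\ell(\lambda)=2\alpha\varepsilon+\varepsilon(1+\alpha)^2(1-4\varepsilon\lambda).$$
The function $\ell$ is affine, and $\ell(\lambda_i)=\varepsilon+o(\varepsilon)$. The four points are eventually $\lambda_0/2$-separated.

In case (a), take the second divided difference of (20) at $\lambda_1,\lambda_2,\lambda_3$. The affine term disappears, and the term containing $p$ contributes a nonnegative amount by convexity. The quadratic term contributes $A_0$, and the error is $O(\kappa\Lambda)$. The function $\Psi$ contributes
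$$\varepsilon\,\mathbb E^*\frac{x^2x'^2\tau^2}{\prod_{i\le3}(1+\lambda_i\tau)}\gtrsim\Omega.$$

In case (b), multiply (20) by $\lambda$ and take the third divided difference at all four points. The terms $\alpha$ and $\lambda\ell(\lambda)$ disappear. The cubic term contributes $A_0$, and the error is again $O(\kappa\Lambda)$. The function $\lambda\Psi(\lambda)$ contributes
$$\varepsilon\,\mathbb E^*\frac{x^2x'^2\tau^2}{\prod_{i\le4}(1+\lambda_i\tau)},$$
which is at least a constant times the light part of $\Omega$. The heavy part of $\Omega$ is at most
$$\lambda_0^{-3}\,\mathbb P(T>L)\le2\lambda_0^{-3}\,\mathbb P(D\le\sqrt d)=o(\varepsilon^2).$$

In both cases, (17) and (14) now give
$$\Omega+\|V\|^2\lesssim\kappa\Lambda.$$
For small $\kappa$ this forces $\Lambda\le2\varepsilon^2$. By (13), $v\lesssim\sqrt\kappa$, and so $0\le\Psi(\lambda_i)\le2\varepsilon v^2\lesssim\kappa\varepsilon$.

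Finally, multiply (20) by $\lambda$ and subtract its values at $\lambda_1$ and $\lambda_2$. The term $\alpha$ cancels, while $A_0=O(\varepsilon^2)$ and $p=o(\varepsilon)$. We are left with
$$\lambda_0\varepsilon+o(\varepsilon)=O(\kappa\lambda_0\varepsilon).$$
This is false when $\kappa$ is a sufficiently small absolute constant. ∎

### 4.5 Completion of the proof

We claim that there is $c_0>0$ with the following property. Suppose that $\max w_j^2\le nd$, that $1/c_0\le d\le n^\gamma$, and that a probability measure $\mu$ satisfies $d_{\rm K}(\mu,\bar\mu_n)\le n^{-1/4}$. Then
$$d_{\rm BL}(\mu,\mu_{\rm sc}^\sigma)\ge c_0\varepsilon^2$$
in each of two cases: (a) $\sigma=1$; (b) $|\sigma-1|\le c_0$ and $w_{\min}\ge2\sqrt d$.

If the claim fails, there is a sequence of counterexamples, all in the same case, with $d\to\infty$, $\sigma\to1$ and $d_{\rm BL}(\mu,\mu^\sigma_{\rm sc})=o(\varepsilon^2)$. Let $D$ be the mixed Poisson variable of Lemma 2. By (2) and (6),
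$$g_D=g_{\mu_{\rm sc}^\sigma}+o(\varepsilon^2)\quad\text{locally uniformly on }[2,\infty).$$
Put $p=\mathbb P(D=0)$, and let $D_+$ be $D$ conditioned to be positive. Its mean is $d/(1-p)$, and its size-biased law is that of $D$. Rescaling the fixed-point equation shows that $g=g_{D_+}$ satisfies
$$g(t)=\frac{g_D(t\sqrt{1-p})}{\sqrt{1-p}}-\frac p{(1-p)t} \tag{21}$$
whenever $t\sqrt{1-p}\ge2$.

*Case (a).* Testing against a tent function of half-width $\mu(\{0\})$ gives $\mu(\{0\})^2\lesssim d_{\rm BL}(\mu,\mu_{\rm sc})$. Hence $\bar\mu_n(\{0\})=o(\varepsilon)$. Each isolated vertex contributes a zero eigenvalue, so the Poisson coupling in Lemma 2 gives
$$p\le\bar\mu_n(\{0\})+O(n^{-9/20})=o(\varepsilon).$$
For $t\ge3$, expanding (21) now yields
$$g=m+\frac p2(m-tm')-\frac pt+o(\varepsilon^2).$$
Using $m'=-m/(t+2m)$, we find
$$1-tg-g^2=\frac{2pm}t+o(\varepsilon^2)=\frac{2pg^2}{1-g^2}+o(\varepsilon^2).$$
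This contradicts Proposition 1(a).

*Case (b).* By Chernoff's bound, both $p$ and $\mathbb P(D_+\le\sqrt{\mathbb ED_+})$ are exponentially small in $\sqrt d$. Hence (21) gives $1-tg-g^2=(\sigma^2-1)g^2+o(\varepsilon^2)$. This contradicts Proposition 1(b), and the claim is proved.

The claim and Lemma 1 give part (i) of Theorem 1, and also part (ii) for $|\sigma-1|\le c_0$. Under the hypothesis of (ii), [4, Theorem 3] states that $\mu_n\to\mu_{\rm sc}$ weakly in probability. Therefore $\bar\mu_n\to\mu_{\rm sc}$, and Lemma 1 gives $\mu_n\to\mu_{\rm sc}$ almost surely. So $\mu_n$ eventually stays a fixed positive distance from every $\mu_{\rm sc}^\sigma$ with $|\sigma-1|>c_0$. ∎

## 5 Proof of Theorem 2 and Corollary 1

Constants in this section may depend on $\delta$. Since $1\le a\le1/\delta$, we have $\varepsilon^2\le\Delta\lesssim\varepsilon$. We use a continuity argument of the kind familiar from local semicircle laws [2, 9], on the domain
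$$\mathcal D=\{t=\eta+\mathrm iy:\ \varepsilon^4\le\eta\le2,\ |y|\le2-\Delta^{2/3}\}.$$
The explicit formula for $m$ gives
$$\operatorname{Re}m\gtrsim\sqrt{2-|y|+\eta}\ge\Delta^{1/3}\qquad\text{on }\mathcal D.$$

Let $D$ and $\nu_t$ be as in Lemma 2, and let the $\xi_j$ have law $\nu_t$. Write $g=g_n(t)$, $u=d/D$, $\bar\xi=\mathbb E\xi_1$ and $s=1/(t+\bar\xi)$. With $B=(8/\delta)^{16}$, consider the conditions
$$\mathbb E|\xi_1|^{16}\le2B,\qquad |t+\bar\xi|\ge\tfrac12,\qquad \operatorname{Re}(t+\bar\xi)\ge\varepsilon^{3/4}. \tag{22}$$

**Lemma 6.** *Suppose that $d$ is large, $t\in\mathcal D$, and (22) holds. Then $\mathbb E|\xi_1|^{16}\le B$, $\bar\xi=g+O(\varepsilon)$, and*
$$1-tg-g^2=\varepsilon a(2-a)s^4+O(\varepsilon^2). \tag{23}$$

*Proof.* For $D\ge1$, put
$$G_0=\frac D{tD+\sum_{j<D}\xi_j},\qquad G_1=\frac D{tD+\sum_{j\le D}\xi_j}.$$
Both have modulus at most $d^4$. The event $D<\delta d/2$ has probability at most $e^{-\delta d/8}$, and we omit it from all expectations over $D$. Thus $u\le2/\delta$. By Lemma 2 and the choice of $\gamma$, the following identities hold up to errors $O(\varepsilon^2)$:
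$$g=\mathbb EG_1,\qquad \bar\xi=\mathbb EG_0,\qquad \mathbb E\xi_1^2=\mathbb E[uG_0^2],\qquad \mathbb E|\xi_1|^{16}=\mathbb E[u^{15}|G_0|^{16}]. \tag{24}$$

Condition on $D$, and write $1/G_i=1/s+Y_i$, where
$$Y_1=\frac1D\sum_{j\le D}(\xi_j-\bar\xi),\qquad Y_0=\frac1D\sum_{j<D}(\xi_j-\bar\xi)-\frac{\bar\xi}D.$$
If $|Y_i|\le1/4$, then $|G_i|\le4$. For centered i.i.d. variables, the Fuk–Nagaev inequality [12] states that
$$\mathbb P\Big(\Big|\sum_{j\le k}X_j\Big|>z\Big)\le\frac{Ck\,\mathbb E|X_1|^{16}}{z^{16}}+C\exp\Big(-\frac{z^2}{Ck\,\mathbb E|X_1|^2}\Big).$$
It gives $\mathbb P(|Y_i|>1/4\mid D)\lesssim\varepsilon^{15}$.

To control $G_i$ on this event, note that
$$\operatorname{Re}(1/G_i)\ge\frac1D\sum_{j<D}(\eta+\operatorname{Re}\xi_j).$$
The summands are nonnegative and have mean at least $\varepsilon^{3/4}$. Truncating them at $d^{1/8}$ lowers the mean by $O(\varepsilon^{15/8})$. Chernoff's bound therefore gives $|G_i|\le2\varepsilon^{-3/4}$, except with probability $\exp(-d^{1/8}/C)$. Consequently,
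$$\mathbb E[|G_i|^{16}\mid D]\le4^{16}+O(\varepsilon^3).$$
By (24), $\mathbb E|\xi_1|^{16}\le(2/\delta)^{15}4^{16}+o(1)\le B$.

Now use the expansion
$$G_i=s-s^2Y_i+s^3Y_i^2-s^4Y_i^3+s^4Y_i^4G_i.$$
Put $\varsigma=\mathbb E(\xi_1-\bar\xi)^2$. Conditionally on $D$,
$$\mathbb EY_i^2=\varsigma/D+O(\varepsilon^2),\qquad \mathbb EY_i^3=O(\varepsilon^2),\qquad \mathbb E|Y_i|^8\lesssim\varepsilon^4.$$
By Cauchy–Schwarz, the last term of the expansion has mean $O(\varepsilon^2)$. The identity $\mathbb E(1+\mathrm{Poi}(w))^{-1}=(1-e^{-w})/w$ gives $\mathbb E[1/D]=\varepsilon a+O(\varepsilon^2)$. Thus (24) becomes
$$g=s+\varepsilon as^3\varsigma+O(\varepsilon^2),\qquad \bar\xi=g+\varepsilon as^2\bar\xi+O(\varepsilon^2).$$
Similarly, $\mathbb E[|G_0-s|^2\mid D]\lesssim\varepsilon$ gives $\mathbb E\xi_1^2=as^2+O(\varepsilon)$. Hence $\varsigma=(a-1)s^2+O(\varepsilon)$.

Since $t=1/s-\bar\xi$ and $|s|\asymp1$,
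$$1-tg-g^2=1-\frac gs+g(\bar\xi-g)=-\varepsilon a(a-1)s^4+\varepsilon as^4+O(\varepsilon^2),$$
which is (23). ∎

*Proof of Theorem 2.* We have $1-tg-g^2=-(g-m)(t+g+m)$ and $\operatorname{Re}(t+g+m)\ge\operatorname{Re}m$. Wherever (22) holds, Lemma 6 therefore gives
$$|g-m|\lesssim\frac\Delta{\sqrt{2-|y|+\eta}}. \tag{25}$$
It follows that $|\bar\xi-m|\lesssim\varepsilon+\Delta^{2/3}=o(\Delta^{1/3})$. Since $|t+m|=1/|m|\ge1$, we get
$$|t+\bar\xi|\ge\tfrac34,\qquad \operatorname{Re}(t+\bar\xi)\gtrsim\varepsilon^{2/3}.$$
Thus all three conditions in (22) improve strictly.

At $\eta=2$, the last two conditions are immediate. The first follows from $|G_0|\le1/2$ and (24), whose derivation did not use (22). By continuity in $\eta$, both (22) and (25) hold throughout $\mathcal D$.

Let $I$ be a subinterval of $I_0=[-2+\Delta^{2/3},\,2-\Delta^{2/3}]$. Apply Cauchy's theorem on the rectangle $[\varepsilon^4,2]+\mathrm iI$. Since $\eta^{-1/2}$ is integrable at zero, (25) gives
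$$\Big|\int_I(g-m)(\varepsilon^4+\mathrm iy)\,dy\Big|\lesssim\Delta.$$
The function $y\mapsto\pi^{-1}\operatorname{Re}g(\varepsilon^4+\mathrm iy)$ is the density of $\bar\mu_n$ convolved with a Cauchy law of width $\varepsilon^4$. This smoothing changes the mass of $I$ by at most $O(\varepsilon^2)$ plus the mass within distance $\varepsilon^2$ of its endpoints. For $y\in I_0$,
$$\bar\mu_n([y-\varepsilon^2,y+\varepsilon^2])\le2\varepsilon^2\operatorname{Re}g(\varepsilon^2+\mathrm iy)\lesssim\varepsilon^2,$$
and the same holds for $\mu_{\rm sc}$. Hence $|\bar\mu_n(I)-\mu_{\rm sc}(I)|\lesssim\Delta$.

Because $\mu_{\rm sc}(I_0^c)\lesssim\Delta$, the choice $I=I_0$ also shows that $\bar\mu_n(I_0^c)\lesssim\Delta$. Thus $d_{\rm K}(\bar\mu_n,\mu_{\rm sc})\lesssim\Delta$. By Lemma 1, almost surely for large $n$,
$$d_{\rm BL}(\mu_n,\mu_{\rm sc})\lesssim d_{\rm K}(\mu_n,\mu_{\rm sc})\lesssim\Delta.$$

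For the lower bound, use (23) at $t=2$, together with (2) and Lemma 1:
$$|a-2|\varepsilon\lesssim|g(2)-m(2)|+\varepsilon^2\lesssim d_{\rm BL}(\mu_n,\mu_{\rm sc})+\varepsilon^2.$$
Theorem 1 gives $\varepsilon^2\lesssim d_{\rm BL}(\mu_n,\mu_{\rm sc})$. Therefore $\Delta\lesssim d_{\rm BL}(\mu_n,\mu_{\rm sc})$. ∎

*Proof of Corollary 1.* In (a) we have $a=1$, and in (b) we have $a=2$. In (c), put $q=1/(\beta-1)\in(0,1)$. Then $w_{\min}\ge(1-q)d$ and $\max w_j\le dn^{1/3}$, so Theorem 2 applies. Comparing sums with integrals gives
$$a=\int_0^1y^{-q}\,dy\int_0^1y^q\,dy+O(n^{-(1-q)/3})=\frac1{1-q^2}+O(n^{-(1-q)/3}).$$
The main term equals $2$ exactly when $q=2^{-1/2}$, that is, when $\beta=1+\sqrt2$. For this value $(1-q)/3>1/11\ge\gamma$, so $|a-2|\lesssim1/d$. For every other $\beta$, $|a-2|\asymp1$. ∎

## References

[1] P. Akara-pipattana and O. Evnin. Random matrices with row constraints and eigenvalue distributions of graph Laplacians. *J. Phys. A* 56 (2023). arXiv:2212.06499.

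[2] F. Benaych-Georges and A. Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.

[3] C. Bordenave and M. Lelarge. Resolvent of large random graphs. *Random Structures Algorithms* 37 (2010). arXiv:0801.0155.

[4] Y. Chen, Z. Chen and Y. Zhu. A semicircle law for the normalized Laplacian of sparse random graphs. arXiv:2512.20146.

[5] Z. Chi. Random reversible Markov matrices with tunable extremal eigenvalues. *Ann. Appl. Probab.* 26 (2016).

[6] F. Chung, L. Lu and V. Vu. Spectra of random graphs with given expected degrees. *Proc. Natl. Acad. Sci. USA* 100 (2003).

[7] S. N. Dorogovtsev, A. V. Goltsev, J. F. F. Mendes and A. N. Samukhin. Spectra of complex networks. *Phys. Rev. E* 68 (2003). arXiv:cond-mat/0306340.

[8] N. Enriquez and L. Ménard. Spectra of large diluted but bushy random graphs. *Random Structures Algorithms* 49 (2016). arXiv:1310.8216.

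[9] L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Spectral statistics of Erdős–Rényi graphs I: Local semicircle law. *Ann. Probab.* 41 (2013). arXiv:1103.1919.

[10] T. Jiang. Empirical distributions of Laplacian matrices of large dilute random graphs. *Random Matrices Theory Appl.* 1 (2012).

[11] R. Kühn. Spectra of random stochastic matrices and relaxation in complex systems. *Europhys. Lett.* 109 (2015). arXiv:1410.7186.

[12] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7 (1979).

[13] L. Warnke. On the method of typical bounded differences. *Combin. Probab. Comput.* 25 (2016).
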